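# A SHORT PROOF OF THE SHARED-COPULA REGRET BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shared-copula policy learning evaluates a treatment rule under the least favorable dependence between potential outcomes, with one dependence structure for all covariate values. Its main guarantee is a uniform finite-sample bound on policy value and regret. The existing proof controls sampling error entry by entry on a rank grid and combines five lemmas with a further quadrature and concentration argument. We prove the full theorem from two short lemmas. The first treats quantile estimation and discretization as a single $L^1$ error. The second controls sampling error for all copulas at once: when one rank is fixed, varying the other only selects a prefix of the sorted sample. The proof needs no contraction inequality and no union bound over ranks. It also gives explicit constants and removes the grid size from the sampling term.

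## 1 INTRODUCTION

Whether a treatment rule benefits an individual depends on both potential outcomes, whose joint law the data do not reveal. The paper *Policy Learning under Stable Rank Dependence* (Anonymous, 2026), cited below as SRD, assumes that their conditional copula does not vary with the covariates and maximizes the worst-case value over that copula. Its learner estimates conditional quantiles, evaluates them at $M$ ranks, and solves a regularized transport problem. The main result, Theorem 2 of SRD, bounds the error of this objective uniformly over policies and derives a regret rate.

The original proof takes the sampling step on the grid, which has two costs. First, each of the $M^2$ cost entries must be controlled, by contraction followed by a union bound. Second, quantile estimation is analyzed on the sample while discretization is analyzed in the population, so the two errors need separate lemmas. The final rate then requires a bounded-variation quadrature estimate and a second concentration argument. Both costs come from where the grid enters, which suggests a question:

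> *Can the sampling error be bounded directly over all copulas, without a grid?*

It can, because quantile functions are monotone. Fix the control rank and an improvement threshold. As the treated rank increases, the set of sampled individuals whose gain exceeds the threshold can only grow. A supremum over the treated rank is therefore a maximum of partial sums, which Doob's inequality controls. No supremum over the control rank is needed, since it is uniform under every copula. After this step, the grid is just one way of approximating a quantile function in $L^1$.

This note makes three **contributions**: (1) We bound the Rademacher complexity of all policy–copula pairs by a sorting argument. (2) We combine this bound with one deterministic comparison to prove every assertion of Theorem 2 of SRD under its original assumptions. (3) The same proof improves the sampling term from $\sqrt{\log(M/\alpha)/n}$ to $\sqrt{\log(2/\alpha)/n}$.

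## 2 RELATED WORK

**Robust policy learning.** The model, the learner and the theorem are due to SRD, whose proof is the only earlier one we know. We keep four of its elementary observations and prove them again in Appendix A.1: the passage between copulas and matrices, the entropy bound, the Lipschitz estimate under uniform marginals, and the rounding bound for monotone functions. Uniform convergence jointly over policies and an adversary's choices also appears in Kallus & Zhou (2021), who exploit the monotone form of worst-case weights under unobserved confounding. Hundrieser et al. (2023) obtain limit distributions for transport values with estimated continuous costs. The bounds here are nonasymptotic and allow discontinuous quantile functions.

**Maximal inequalities.** Sorting a sample to turn threshold sets into partial sums is a classical device for empirical distribution functions. Our Equation (12) is a variant of Lévy's maximal inequality (Ledoux & Talagrand, 1991, Chapter 2), and its proof uses the martingale associated with the norm of a sum, an idea due to Yurinskii (1974). What we add is the observation that a copula's fixed marginal makes this one-dimensional device sufficient for the two-dimensional rank problem.

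## 3 PROBLEM SETUP

**Data and quantiles.** The evaluation covariates $X_1,\dots,X_n$ are independent with law $P$ and empirical measure $\mathbb P_n$. The pair $Q=(Q_0,Q_1)$ consists of the conditional quantile functions of the potential outcomes, so each $Q_a(\cdot\mid x)$ is nondecreasing and left-continuous. An estimate $\widehat Q$ is fitted on an independent sample of size $n_q$.

**Assumption 1** (Boundedness; Assumption 2 of SRD). *All values of $Q_a$ and $\widehat Q_a$, $a\in\{0,1\}$, lie in $[-B,B]$.*

**Policies and values.** Let $\mathcal P$ be a class of policies $\pi:\mathcal X\to[0,1]$. For $\delta\ge0$ and $\kappa>0$, the improvement score is $s(y)=\min\{1,(y-\delta)_+/\kappa\}$. The letter $\gamma$ always denotes a copula, that is, a probability measure on $(0,1)^2$ with uniform marginals. For any pair $q=(q_0,q_1)$ of functions of rank and covariate, put

$$c^q_{\pi,x}(u,v)=\pi(x)\,s\{q_1(v\mid x)-q_0(u\mid x)\}+\{1-\pi(x)\}\,s\{q_0(u\mid x)-q_1(v\mid x)\}$$

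and $f^q_{\pi,\gamma}(x)=\int c^q_{\pi,x}\,\mathrm d\gamma\in[0,1]$. The shared-copula value is

$$\underline V_{\rm cc}(\pi)=\inf_\gamma Pf^Q_{\pi,\gamma}.\tag{1}$$

**Empirical objective.** Divide $(0,1)$ into equal intervals $I_1,\dots,I_M$ with midpoints $u_1,\dots,u_M$. Let $\mathcal B_M$ be the set of nonnegative $M\times M$ matrices whose rows and columns each sum to $1/M$. For $\varepsilon\ge0$, and with $0\log0=0$, the learner's objective is

$$\widehat V_{M,\varepsilon}(\pi)=\min_{W\in\mathcal B_M}\sum_{j,k}W_{jk}\Big\{\mathbb P_n c^{\widehat Q}_{\pi,X}(u_j,u_k)+\varepsilon\log(M^2W_{jk})\Big\}.\tag{2}$$

The learned policy $\widehat\pi\in\mathcal P$ maximizes (2) to within $\xi_n$. The quantities to be bounded are

$$\Delta_n=\sup_{\pi\in\mathcal P}\big|\widehat V_{M,\varepsilon}(\pi)-\underline V_{\rm cc}(\pi)\big|,\qquad \operatorname{Reg}(\widehat\pi)=\sup_{\pi\in\mathcal P}\underline V_{\rm cc}(\pi)-\underline V_{\rm cc}(\widehat\pi).$$

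**Quantile error.** Define the rounded pair $q^\circ$ by $q_a^\circ(u\mid x)=q_a(u_j\mid x)$ for $u\in I_j$, and set

$$\|q\|_n=\sum_{a=0}^1\mathbb P_n\int_0^1|q_a(u\mid X)|\,\mathrm du .$$

In this notation, the average grid error in Definition 2 of SRD is $\widehat r_{n,M}=\|\widehat Q^\circ-Q^\circ\|_n$. The next assumption is used only for the asymptotic rate, in which $B$ and $\kappa$ are fixed, as in SRD.

**Assumption 2** (Rate conditions; Assumption 3 of SRD). *(a) The class $\mathcal P$ is finite, each $\widehat Q_a(\cdot\mid x)$ is nondecreasing, $n_q\asymp n$, and*

$$e_n:=\sum_{a=0}^1P\int_0^1|\widehat Q_a(u\mid X)-Q_a(u\mid X)|\,\mathrm du=O_p(r_{n_q}).$$

*(b) The grid size satisfies $M\asymp\sqrt{n/\log n}$, and $\varepsilon\log M+\xi_n$ is at most of the order displayed in Equation (8).*

**Standard tools.** For independent uniform signs $\sigma_i$, let $\mathfrak R_n(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}n^{-1}\sum_i\sigma_ig(X_i)$. By symmetry of the signs, $\mathcal G$ and $1-\mathcal G$ have the same complexity, even conditionally on the sample. As in SRD, suprema over policies are taken to be measurable. We use three textbook facts, of which the original proof also uses the first two.

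- *Rademacher bound* (Mohri et al., 2018, Chapter 3). For a class $\mathcal G$ of $[0,1]$-valued functions, with probability at least $1-\alpha$, we have $\sup_{g\in\mathcal G}(P-\mathbb P_n)g\le2\mathfrak R_n(\mathcal G)+\sqrt{\log(1/\alpha)/(2n)}$.
- *Massart's lemma* (same chapter). If such a class is finite, then $\mathfrak R_n(\mathcal G)\le\sqrt{2\log|\mathcal G|/n}$.
- *Doob's inequality* (Durrett, 2019, Section 4.4). A square-integrable martingale $(N_k)_{k=0}^n$ satisfies $\mathbb E\max_kN_k^2\le4\,\mathbb EN_n^2$.

## 4 FINITE-SAMPLE GUARANTEES UNDER A SHARED COPULA

We compare both (1) and (2) with the value that uses the sampled covariates, the true quantiles, and no grid:

$$V_n(\pi)=\inf_\gamma\mathbb P_nf^Q_{\pi,\gamma}.$$

Section 4.1 gives the two comparisons, and Section 4.2 combines them.

### 4.1 Approximation and Sampling Error

Apart from its entropy term, the objective (2) is $V_n$ with $\widehat Q^\circ$ in place of $Q$. The relevant error is thus the single number $D_n=\|\widehat Q^\circ-Q\|_n$.

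**Lemma 1** (Deterministic comparison). *Under Assumption 1, every policy satisfies*

$$|\widehat V_{M,\varepsilon}(\pi)-V_n(\pi)|\le D_n/\kappa+\varepsilon\log M,\tag{3}$$

*and*

$$D_n\le\widehat r_{n,M}+2B/M.\tag{4}$$

*If each $\widehat Q_a(\cdot\mid x)$ is nondecreasing, then also*

$$D_n\le\|\widehat Q-Q\|_n+2B/M.\tag{5}$$

*Appendix A.1 gives the proof.*

The remaining difference, between $V_n$ and $\underline V_{\rm cc}$, involves neither the estimator nor the grid. It is at most the uniform sampling error over the class $\mathcal F=\{f^Q_{\pi,\gamma}:\pi\in\mathcal P,\ \gamma\text{ a copula}\}$.

**Lemma 2** (Complexity of policy–copula pairs). *The class $\mathcal F$ satisfies*

$$\mathfrak R_n(\mathcal F)\le2\,\mathfrak R_n(\mathcal P)+4/\sqrt n.\tag{6}$$

*Appendix A.2 gives the proof.*

Thus ranging over all copulas costs at most a factor of two and a term of order $n^{-1/2}$, whatever the values of $B$ and $\kappa$.

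### 4.2 Policy Value and Regret

**Theorem 1** (Theorem 2 of SRD, with a grid-free sampling term). *Let Assumption 1 hold.*

*(i) For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\Delta_n\le4\,\mathfrak R_n(\mathcal P)+11\sqrt{\frac{\log(2/\alpha)}n}+\frac{\widehat r_{n,M}}\kappa+\frac{2B}{\kappa M}+\varepsilon\log M.\tag{7}$$

*The bound also holds with $\log(M/\alpha)$ in place of $\log(2/\alpha)$. In particular, Equation (15) of SRD holds with universal constant $C=11$.*

*(ii) The learned policy satisfies $\operatorname{Reg}(\widehat\pi)\le2\Delta_n+\xi_n$.*

*(iii) If Assumption 2 also holds, then*

$$\operatorname{Reg}(\widehat\pi)=O_p\left(\sqrt{\frac{\log|\mathcal P|}n}+\sqrt{\frac{\log n}n}+\frac{r_{n_q}}\kappa\right).\tag{8}$$

*If Assumption 2(b) is replaced by $M\gtrsim\sqrt n$ and $\varepsilon\log M+\xi_n=O_p(n^{-1/2})$, the middle term improves to $n^{-1/2}$.*

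*Appendix A.3 gives the proof.*

Beyond recovering the original result, Theorem 1 shows that refining the grid does not enlarge the sampling term. The factor $\sqrt{\log n}$ in (8) can be removed by tuning the same learner more finely.

**Remark 1** (Policy switching). The other theorem of SRD needs no estimates. Let $m_\pi(x)=\inf_\gamma f^Q_{\pi,\gamma}(x)$ and $\underline V_{\rm rect}(\pi)=Pm_\pi$. The gain $H(\pi)=\inf_\gamma P(f^Q_{\pi,\gamma}-m_\pi)$ equals $\underline V_{\rm cc}(\pi)-\underline V_{\rm rect}(\pi)$. Hence the condition $H(\pi)-H(\pi_R)>\underline V_{\rm rect}(\pi_R)-\underline V_{\rm rect}(\pi)$ for switching away from a policy $\pi_R$ is a rearrangement of $\underline V_{\rm cc}(\pi)>\underline V_{\rm cc}(\pi_R)$.

## 5 CONCLUSION

The shared-copula learning guarantee follows from one $L^1$ comparison and one maximal inequality for a sorted sample. Taking the sampling step off the grid merges the estimation and discretization errors and removes a logarithmic factor. The argument relies on there being only one rank left to vary once the first is fixed, so it does not directly extend to three or more treatments.

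## A PROOFS

Throughout, we use the fact that two infima over the same set differ by at most the supremum of the absolute difference of their objectives.

### A.1 Proof of Lemma 1

*Proof.* The cell masses $W_{jk}=\gamma(I_j\times I_k)$ of a copula form a matrix in $\mathcal B_M$. Every matrix in $\mathcal B_M$ arises in this way, by spreading each entry uniformly over its cell. Therefore

$$\widehat V_{M,0}(\pi)=\inf_\gamma\mathbb P_nf^{\widehat Q^\circ}_{\pi,\gamma}.\tag{9}$$

The sum $\sum_{j,k}W_{jk}\log(M^2W_{jk})$ is nonnegative because it is a relative entropy, and it is at most $\log M$ because $W_{jk}\le1/M$. So $\widehat V_{M,\varepsilon}(\pi)$ is within $\varepsilon\log M$ of (9). Since $s$ is $1/\kappa$-Lipschitz, $\pi(x)\in[0,1]$, and $\gamma$ has uniform marginals, every pair $q$ satisfies

$$|f^q_{\pi,\gamma}(x)-f^Q_{\pi,\gamma}(x)|\le\frac1\kappa\sum_{a=0}^1\int_0^1|q_a(u\mid x)-Q_a(u\mid x)|\,\mathrm du.\tag{10}$$

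Taking $q=\widehat Q^\circ$ and averaging over the sample proves (3).

Now let $g:(0,1)\to[-B,B]$ be nondecreasing, extended to the endpoints by its limits. On either half of $I_j$, the error $|g-g(u_j)|$ is at most the increment of $g$ between the endpoints of that half. Each half has length $1/(2M)$, and the $2M$ increments sum to at most $2B$. Thus

$$\int_0^1|g^\circ-g|\,\mathrm du\le B/M.\tag{11}$$

By (11), the triangle inequality for $\|\widehat Q^\circ-Q\|_n$ gives (4) when taken through $Q^\circ$, and (5) when taken through $\widehat Q$. □

### A.2 Proof of Lemma 2

*Proof.* **Step 1: Nested sets.** Let $\mathcal H\subseteq[0,1]^n$ be nonempty, put $Z=\sup_{h\in\mathcal H}\sum_{i=1}^n\sigma_ih_i$, and let $\mathcal A$ be a family of subsets of $\{1,\dots,n\}$ that is totally ordered by inclusion. We claim that

$$\mathbb E\sup_{h\in\mathcal H,\,A\in\mathcal A}\ \sum_{i\in A}\sigma_ih_i\le\mathbb EZ+2\sqrt n.\tag{12}$$

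Relabel the indices so that every $A\in\mathcal A$ has the form $\{1,\dots,k\}$ with $0\le k\le n$, and let $Z_k=\mathbb E[Z\mid\sigma_1,\dots,\sigma_k]$. Conditioning the inequality $Z\ge\sum_i\sigma_ih_i$ gives $Z_k\ge\sum_{i\le k}\sigma_ih_i$ for every $h$. Hence the left side of (12) is at most $\mathbb E\max_kZ_k$.

Flipping one sign changes $Z$ by at most $2$, so the martingale $(Z_k)$ has increments bounded by $1$. They are orthogonal, which gives $\mathbb E(Z_n-Z_0)^2\le n$. By Doob's inequality, $\mathbb E\max_k(Z_k-Z_0)\le2\sqrt n$. Since $Z_0=\mathbb EZ$, this proves (12).

**Step 2: Removing the copula.** Condition on the sample. For fixed $u$ and $t$, the sets

$$A_v(u,t)=\{i:Q_1(v\mid X_i)-Q_0(u\mid X_i)>t\}$$

are nested in $v$, and so are their complements. If $T$ is uniform on $[\delta,\delta+\kappa]$, then $s(y)=\Pr(y>T)=\Pr(y\ge T)$. Consequently,

$$\sum_i\sigma_ic^Q_{\pi,X_i}(u,v)=\mathbb E_T\Bigg[\sum_{i\in A_v(u,T)}\sigma_i\pi(X_i)+\sum_{i\notin A_v(u,-T)}\sigma_i\{1-\pi(X_i)\}\Bigg]\le\mathbb E_TS(u,T),$$

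where $S(u,T)$ is the supremum of the bracket over $\pi$ and $v$. Integrate against $\gamma$. The right side does not depend on $v$, and the first marginal of $\gamma$ is uniform, so

$$\sup_{\pi,\gamma}\sum_i\sigma_if^Q_{\pi,\gamma}(X_i)\le\int_0^1\mathbb E_TS(u,T)\,\mathrm du.$$

For each fixed $(u,t)$, apply (12) to the two sums in the bracket. Since $\mathcal P$ and $1-\mathcal P$ have the same complexity,

$$\mathbb E_\sigma S(u,t)\le2\,\mathbb E_\sigma\sup_{\pi\in\mathcal P}\sum_i\sigma_i\pi(X_i)+4\sqrt n.$$

Averaging over $u$, $T$ and the sample, and dividing by $n$, proves (6). □

*Measurability.* The suprema over $v$ and $\gamma$ reduce to countable ones. Left continuity of $Q_1$ allows $v$ to be rational. By (10) and (11), applied on arbitrarily fine grids, $\gamma$ may be restricted to copulas that are uniform on grid cells and have rational cell masses.

### A.3 Proof of Theorem 1

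*Proof.* **Step 1: Value bound.** Apply the Rademacher bound to $\mathcal F$ and to $1-\mathcal F$, each at level $\alpha/2$. By Lemma 2, with probability at least $1-\alpha$,

$$\sup_{\pi}|V_n(\pi)-\underline V_{\rm cc}(\pi)|\le\sup_{f\in\mathcal F}|(\mathbb P_n-P)f|\le4\mathfrak R_n(\mathcal P)+\frac8{\sqrt n}+\sqrt{\frac{\log(2/\alpha)}{2n}}.$$

Adding (3) and using $8/\sqrt{\log2}+1/\sqrt2<11$ gives

$$\Delta_n\le4\mathfrak R_n(\mathcal P)+11\sqrt{\frac{\log(2/\alpha)}n}+\frac{D_n}\kappa+\varepsilon\log M.\tag{13}$$

Now (4) yields (7), which implies the version with $\log(M/\alpha)$ whenever $M\ge2$. For $M=1$, that version holds deterministically: the entropy term vanishes and $0\le s(y)\le|y|/\kappa$, so both (1) and (2) lie in $[0,2B/\kappa]$.

**Step 2: Regret.** For every $\pi\in\mathcal P$,

$$\underline V_{\rm cc}(\pi)\le\widehat V_{M,\varepsilon}(\pi)+\Delta_n\le\widehat V_{M,\varepsilon}(\widehat\pi)+\xi_n+\Delta_n\le\underline V_{\rm cc}(\widehat\pi)+\xi_n+2\Delta_n.$$

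**Step 3: Rate.** The two samples are independent, so $\|\widehat Q-Q\|_n$ has conditional mean $e_n$ given $\widehat Q$. Under Assumption 2(a), Markov's inequality therefore gives $\|\widehat Q-Q\|_n=O_p(r_{n_q})$. Insert (5) and Massart's lemma into (13), and apply Step 2:

$$\operatorname{Reg}(\widehat\pi)=O_p\left(\sqrt{\frac{\log|\mathcal P|}n}+\frac1{\sqrt n}+\frac{r_{n_q}}\kappa+\frac B{\kappa M}+\varepsilon\log M+\xi_n\right).$$

Both statements in (iii) follow by substituting the respective conditions on $M$, $\varepsilon$ and $\xi_n$. □
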